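\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\un}{u_{\mathrm{nom}}}

\title{Prescribed-Time Safety Design and Exact Effort Limits for a Chain of Integrators under Perturbations of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prescribed-time safety (PTSf) filter keeps an output below a barrier until a given time and then returns authority to the operator. We determine how much control effort this takes for a chain of integrators of any order, when every state equation is disturbed, the positive control coefficient is uncertain, and these perturbations are bounded by unknown constants. The designer chooses monotone functions that specify how much braking is acceptable against perturbations of each size. We give an explicit condition on the initial state that is necessary and sufficient for some causal controller to meet the specification. For every specification that passes an explicit admissibility test, we then construct one memoryless filter, locally Lipschitz in the state, that works from all strictly safe initial states. Its effort bound is the optimal one, up to an arbitrarily small shift of the barrier and an arbitrarily small floor. With a suitable specification, the same filter keeps the output safe and the input bounded under unknown strict-feedback nonlinearities and nominal feedbacks of linear growth. The double integrator is worked out in closed form.
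\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

\subsection{High-relative-degree CBFs and prescribed-time safety}

A safety filter built on a control barrier function (CBF) replaces the operator's command by the nearest input that satisfies a barrier inequality~\cite{ames}. For constraints of high relative degree, the usual construction is a chain of first-order barrier inequalities. It appears in the non-overshooting design of Krsti\'c and Bement~\cite{kb} and, in CBF language, in~\cite{ns,xb}.

Abel, Steeves, Krsti\'c and Jankovi\'c~\cite{abel} equipped this chain with the growing gains of prescribed-time stabilization~\cite{song}, so that the constraint is enforced only until a time $T$. Their main theorem concerns an unperturbed chain of integrators. It asserts that an initially negative output stays negative before $T$, and that the filtered input is bounded if the nominal input is continuous. The gains are tuned to the initial state, and no value is given for the bound on the input. The journal version~\cite{abel2} treats strict-feedback systems with known nonlinearities and no disturbance. Later work addresses learned models~\cite{huang} and prescribed-time recovery under input constraints~\cite{tubes}.

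\subsection{Safety under perturbations}

When a bound on the perturbation is known, robust CBFs apply~\cite{jank}. For integrator chains with unmatched disturbances, Rehman et al.\ extend time-varying backstepping using a known bound on the disturbance~\cite{rehman}, or an observer with a known derivative bound~\cite{rehman2}. If an input bound is also fixed, safe sets can be obtained from Hamilton--Jacobi theory~\cite{choi} or by maximizing the constraint along a predicted braking maneuver~\cite{bp}. Variants allow a disturbance bound that grows at a given rate~\cite{tonkens} or a given cumulative disturbance budget~\cite{leap}.

When no bound is known, input-to-state safety accepts a violation that grows with the disturbance~\cite{issf,cohen}. Prescribed-performance control~\cite{br} and the funnel-based CBFs of Lanza et al.~\cite{lanza} avoid any violation, with bounded inputs and without a model. Thus it is known that constraints can be enforced against perturbations of unknown size. To our knowledge, these works leave open the least effort with which it can be done.

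\subsection{PTSf with least effort}

Without a bound on the perturbation, no fixed input bound is enough, so the effort must be specified as a function of the perturbation's size. Theorem~\ref{thm:converse} decides exactly which monotone specifications can be met from a given initial state. It covers all causal controllers, including those that have memory and measure the perturbation. Theorem~\ref{thm:test} reduces feasibility from all safe initial states to an explicit test.

Our main result, Theorem~\ref{thm:main}, shows that a memoryless filter of the same ``minimum'' form as in~\cite{abel} attains this limit, up to two margins that can be made arbitrarily small. It improves \cite[Thm.~1]{abel} in three respects. The filter does not depend on the initial state. The bound on the input is explicit and nearly optimal, already for the unperturbed chain. Finally, the plant may contain unmatched disturbances, an uncertain control coefficient, and triangular nonlinearities of linear growth, all of unknown size.

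Several ingredients are borrowed. Maximizing along a braking trajectory is the idea of~\cite{bp}. Defining a feedback implicitly through nested sets goes back to Korobov~\cite{korobov}, and implicit functions are used for safety filters by Polyakov and Krsti\'c~\cite{pk}. Our lower bound uses the monotone-maximizer argument of Topkis~\cite{topkis} and an escalating adversary that may stop at any moment, as in online trading~\cite{elyaniv}. What we add is a barrier function that reserves exactly the clearance that the worst escalation can consume.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Description and Preliminaries}

\subsection{Problem Description}

Fix $n\ge1$ and $T>0$, take the initial time to be zero, and consider
\begin{equation}\label{sys}
\begin{aligned}
\dot x_i&=x_{i+1}+d_i(t,x),\quad i=1,\dots,n-1,\\
\dot x_n&=b(t)u+d_n(t,x),\\
y&=x_1,\qquad x(0)=x_0 .
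\end{aligned}
\end{equation}
The state is measured, while $d=(d_1,\dots,d_n)$ and $b$ are unknown. A nominal input $\un(t,x)$ is to be modified so that $y(t)<0$ on $[0,T)$. The setting of~\cite{abel} is $d=0$, $b=1$.

\begin{assumption}\label{as}
The functions $d$, $b$ and $\un$ are measurable in $t$. The functions $d$ and $\un$ are locally Lipschitz in $x$, uniformly in $t\in[0,T]$. For some unknown $L$, we have $1/L\le b\le L$ and
\[
|d_i|\le L\Big(1+\sum_{j\le i}|x_j|\Big),\quad
|\un|\le L\Big(1+\sum_{j\le n}|x_j|\Big).
\]
\end{assumption}

Effort is specified by a \emph{profile} $(\gamma,\beta)$. It consists of continuous nondecreasing functions $\gamma_1,\dots,\gamma_n:[0,\infty)\to[0,\infty)$ and a continuous nonincreasing function $\beta:[0,\infty)\to(0,1]$. A \emph{signal} is a bounded measurable function $w(t)=(d(t),b(t))$ on $[0,T]$. Its \emph{level} $\ell(w)$ is the least $r\ge0$ such that
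\begin{equation}\label{level}
d_i(t)\le\gamma_i(r)\ \text{ for all } i,\qquad b(t)\ge\beta(r)
\end{equation}
for almost every $t$. We set $\ell(w)=\infty$ if there is no such $r$. The level is the braking amplitude that the designer is willing to use against $w$. Constant profiles describe known bounds. If all $\gamma_i\to\infty$ and $\beta\to0$, every signal with $\inf b>0$ has a finite level.

A \emph{causal controller} from $x_0$ assigns to each signal of finite level a locally integrable input on $[0,T)$, in such a way that signals that agree a.e.\ on $[0,t]$ receive inputs that agree a.e.\ on $[0,t]$. Every well-posed static, dynamic or hybrid feedback defines such a map. The controller \emph{meets the budget} $r\ge0$ if, for every signal $w$ of finite level,
\begin{equation}\label{budget}
y\le0\ \text{ on }[0,T),\qquad u\ge-\max\{r,\ell(w)\}\ \text{ a.e.}
\end{equation}
We seek the least budget that can be met, and a filter that comes close to it.

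\subsection{Preliminaries}

We write $a^+=\max\{a,0\}$, denote the unit vectors by $e_i$, and put $\nu(t)=1-t/T$. Let
\[
k_i(\tau)=\frac{\tau^{i-1}}{(i-1)!},\qquad p(x,\tau)=\sum_{i=1}^n x_ik_i(\tau).
\]
Thus $p(x,\tau)$ is the output after $\tau$ time units of free motion. For fixed $\sigma$, differentiation along~\eqref{sys} gives
\begin{equation}\label{pdot}
\frac{d}{dt}p(x(t),\sigma-t)=\sum_{i=1}^n d_ik_i(\sigma-t)+bu\,k_n(\sigma-t).
\end{equation}
For $r\ge0$ and $\tau\in[0,T]$, define
\begin{align}
g(r,\tau)&=\sum_{i=1}^n\gamma_i(r)k_i(\tau)-\beta(r)\,r\,k_n(\tau),\label{g}\\
H(r,\tau)&=\sup_{q\ge r}g(q,\tau),\\
G(r,\tau)&=\int_0^\tau H(r,\theta)\,d\theta .\label{G}
\end{align}
The function $g$ is the rate~\eqref{pdot} when $u=-r$ acts against the worst signal of level $r$. Since $H(r,\cdot)$ is lower semicontinuous and bounded below, $G$ is well defined in $(-\infty,\infty]$. Also, $H(0,\tau)\ge g(0,\tau)\ge0$.

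For $r\le q\le r'$, monotonicity of the profile gives $g(q,\tau)\le g(r',\tau)+(r'-r)k_n(\tau)$. Hence
\begin{equation}\label{Glip}
G(r',\tau)\le G(r,\tau)\le G(r',\tau)+(r'-r)\frac{\tau^n}{n!}.
\end{equation}
We call the profile \emph{admissible} if
\begin{equation}\label{adm}
G(0,T)<\infty,\qquad \lim_{r\to\infty}G(r,\tau)=-\infty\ \ \ \forall\tau\in(0,T].
\end{equation}
Theorem~\ref{thm:test} will show that, for $n\ge2$, no design for the whole safe set can do without this condition.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Design for the Perturbed $n$th-Order Chain}

We use one barrier function for each budget $r$:
\begin{equation}\label{h}
h(x,t,r)=-\sup_{0\le\tau\le T-t}\big[p(x,\tau)+G(r,\tau)\big].
\end{equation}
It is nondecreasing in $r$ and satisfies
\begin{equation}\label{shift}
h(x,t,r)\le-x_1,\quad h(x+ae_1,t,r)=h(x,t,r)-a .
\end{equation}
With $\min\emptyset=\infty$, let
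\begin{equation}\label{Rstar}
R_*(x)=\min\{r\ge0:\ h(x,0,r)\ge0\}.
\end{equation}
The set in~\eqref{Rstar} is closed by~\eqref{Glip}.

Choose a baseline budget $U\ge0$ and two margins $\varepsilon,\delta>0$. A larger $U$ enlarges the region where the filter is certain to be idle. Put $\eta(r)=\varepsilon/(1+r)$. On $\Omega=\{(x,t):x_1<0,\ 0\le t<T\}$, define
\begin{align}
R(x,t)&=\min\{r\ge U:\ h(x,t,r)\ge\eta(r)\nu^n(t)\},\label{R}\\
\alpha(x,t)&=-R(x,t)+\frac{(U+\delta-R(x,t))^+}{R(x,t)-U},\label{alpha}
\end{align}
with $\alpha=+\infty$ where $R=U$. The safety filter is
\begin{equation}\label{filter}
u=\begin{cases}\min\{\un,\alpha(x,t)\},&0\le t<T,\\ \un,&t\ge T.\end{cases}
\end{equation}
Before $T$, it minimizes $|v-\un|^2$ subject to $v\le\alpha$. The function $G$ is computed offline. Evaluating $\alpha$ takes a scalar maximization inside a monotone scalar root search.

\begin{theorem}\label{thm:main}
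Let the profile be admissible and let Assumption~\ref{as} hold. Suppose that $b\ge\beta(r_1)$ for some $r_1$, and that either $\gamma_1$ is unbounded or $d_i\le\gamma_i(r_1)$ everywhere for all $i$. If $y(0)<0$, then \eqref{sys},~\eqref{filter} has a unique solution on $[0,T]$, the state and input are bounded there, and $y(t)<0$ for all $t\in[0,T)$. Moreover:
\begin{enumerate}
\item[(i)] (Effort.) Suppose that the signal $(d(t,x(t)),b(t))$ has a finite level $\ell$, and let $\bar r=\max\{U+\delta,R(x_0,0),\ell\}$. Then, on $[0,T)$,
\begin{equation}\label{bound}
\min\{\un,-\bar r\}\le u\le\un,\quad y(t)\le-\frac{\varepsilon\nu^n(t)}{1+\bar r}.
\end{equation}
The number $R(x_0,0)$ is finite and satisfies
\begin{equation}\label{near}
R(x_0,0)\le\max\{U,R_*(x_0+\varepsilon e_1)\}.
\end{equation}
\item[(ii)] (Idle region.) $u=\un$ whenever $h(x,t,U)\ge\varepsilon$.
\item[(iii)] (Release.) Either $y(T)=0$, or $u=\un$ from some time strictly before $T$ onward. If $n\ge2$ and $\gamma_1$ is unbounded, the second alternative holds, and $u$ is continuous whenever $\un$ is.
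\end{enumerate}
\end{theorem}

The filter uses neither $L$ nor $r_1$. The next theorem shows that (i) and (ii) are optimal apart from the margins.

\begin{theorem}\label{thm:converse}
For any profile, any $x_0\in\mathbb R^n$ and any $r\ge0$, some causal controller meets the budget $r$ from $x_0$ if and only if $r\ge R_*(x_0)$. Every such controller keeps $h(x(t),t,r)\ge0$ on $[0,T)$ under every signal of level at most $r$.
\end{theorem}

\begin{remark}[Sense of optimality]
Take $U=0$, and let $(d,b)$ be a signal of finite level $\ell$. Filter~\eqref{filter} guarantees safety and
\[
u\ge\min\{\un,-\max\{r,\ell\}\}
\]
with $r=\max\{\delta,R_*(x_0+\varepsilon e_1)\}$. No causal filter can guarantee this with $r<R_*(x_0)$, as one sees by taking $\un=0$ in Theorem~\ref{thm:converse}. Since $R_*$ is nondecreasing in $x_1$, the gap tends to zero with $\varepsilon$ and $\delta$ for all but at most countably many $y(0)<0$, whatever the other initial coordinates are. Likewise, for any $U$, the idle region in (ii) is an $\varepsilon$-shift of the set that every controller with budget $U$ must respect under signals of level at most $U$.
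\end{remark}

\begin{remark}[The unperturbed chain]
For $d=0$ and $b=1$, choose $\gamma\equiv0$, $\beta\equiv1$ and $U=0$. Then $G(r,\tau)=-r\tau^n/n!$, the profile is admissible, and
\[
R_*(x_0)=\sup_{0<\tau\le T}\frac{n!\,p(x_0,\tau)^+}{\tau^n}.
\]
This function is finite and convex, hence continuous, on $\{x_1<0\}$. Theorem~\ref{thm:main} gives both conclusions of \cite[Thm.~1]{abel} for filter~\eqref{filter} and every bounded measurable $\un$, together with
\[
|u|\le\max\{|\un|,\ \delta,\ R_*(x_0+\varepsilon e_1)\}.
\]
By Theorem~\ref{thm:converse}, every safe input has a peak of at least $R_*(x_0)$.

The barrier can still be reached at $T$. For $n=2$, $x_0=(-T,1)$, $\un=0$, $U=1/T$ and $\varepsilon\le T/2$, the nominal motion has $h(x(t),t,U)=T\nu^2(t)/2$. It is therefore never overridden, and $y(T)=0$. We do not claim the ``infinitely soft'' landing discussed in \cite[Rem.~1]{abel}.
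\end{remark}

To make admissibility explicit, let $m(r)=\beta(r)r-\gamma_n(r)$ be the net braking at level $r$. If $m(r)\to\infty$, define for $z\ge0$
\[
\Gamma_i(z)=\max\{\gamma_i(r):\ m(r)\le z\}.
\]
The maximum is over a compact set, which is nonempty because $m(0)\le0$.

\begin{theorem}\label{thm:test}
For $n\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] From each $x_0$ with $y(0)<0$, some causal controller meets some budget.
\item[(b)] The profile is admissible.
\item[(c)] $m(r)\to\infty$ as $r\to\infty$ and, for $i=1,\dots,n-1$,
\begin{equation}\label{test}
\int_1^\infty\left(\frac{\Gamma_i(z)^n}{z^i}\right)^{\frac1{n-i}}\frac{dz}{z}<\infty .
\end{equation}
\end{enumerate}
If $m(r)\to\infty$ and~\eqref{test} fails for some $i$, then no budget can be met from any initial state.
\end{theorem}

\begin{remark}[Examples]
Let $n\ge2$. The profile $\gamma_i(r)=r^{1/(4n)}$, $\beta(r)=(1+r)^{-1/2}$ has $\Gamma_i(z)=O(z^{1/(2n)})$ and is admissible. With it, the hypothesis involving $r_1$ holds automatically, so one filter serves every plant that satisfies Assumption~\ref{as}.

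Next, suppose that only channel $i<n$ is perturbed, and let $D=\operatorname{ess\,sup}d_i^+$. If $D$ is known, the constant profile $\gamma_i\equiv D$ gives $R_*(x_0)=O(D^{n/i})$ as $D\to\infty$. If $D$ is unknown, let $\gamma_i$ be the inverse of $D\mapsto cD^{n/i}\ln^a(2+D)$, with $c>0$ and $a\ge0$. By~\eqref{test}, this growth of effort is achievable exactly when $a>(n-i)/i$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{thm:main}}

Safety and boundedness both follow from an upper bound on $R$ along the solution. We first show that the filter is well defined, then give an invariance criterion, and then record a positivity property that is needed for the nonlinearities. The profile is admissible throughout this section.

\begin{lemma}\label{lem:reg}
The function $h$ is continuous on $\mathbb R^n\times[0,T]\times[0,\infty)$. On $\Omega$, the function $R$ is finite and continuous, and both $R$ and $\min\{\un,\alpha\}$ are locally Lipschitz in $x$, locally uniformly in $t$.
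\end{lemma}

\begin{proof}
By~\eqref{adm}, $H(r,\cdot)$ is integrable, so $G(r,\cdot)$ is absolutely continuous. With~\eqref{Glip}, this makes $G$ jointly continuous, and hence $h$ as well.

Fix $x$ with $x_1<0$. Choose $\tau_0\in(0,T]$ such that $p(x,\tau)+G(0,\tau)\le x_1/2$ on $[0,\tau_0]$. By~\eqref{Glip}, the same bound holds with any $r$ in place of $0$. The compact sets
\[
\{\tau\in[\tau_0,T]:\ p(x,\tau)+G(r,\tau)\ge x_1/2\}
\]
decrease with $r$ and have empty intersection by~\eqref{adm}, so they are empty for large $r$. Thus $h(x,t,r)\ge-x_1/2\ge\eta(r)$ for large $r$, and $R$ is finite.

For $t<T$, the function $h(x,t,r)-\eta(r)\nu^n(t)$ is continuous and strictly increasing in $r$. For $r>U$ it is positive exactly where $R<r$, and for $r\ge U$ it is negative exactly where $R>r$. These sets are therefore open in $\Omega$, so $R$ is continuous.

Suppose $r=R(x,t)<r'=R(x',t)$. Then $r'>U$, so $h(x',t,r')=\eta(r')\nu^n(t)$. Also $h(x,t,r')\ge h(x,t,r)\ge\eta(r)\nu^n(t)$. Subtracting and using~\eqref{h},
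\[
\frac{\varepsilon\nu^n(t)\,(r'-r)}{(1+r)(1+r')}\le\sum_{i=1}^n|x_i-x_i'|\,k_i(T).
\]
As $R$ is locally bounded, this is the required Lipschitz estimate. Finally, for each $M$, $\min\{M,\alpha\}$ is a Lipschitz function of $R\in[U,\infty)$. Taking for $M$ a local upper bound of $\un$ proves the last claim.
\end{proof}

By Lemma~\ref{lem:reg}, the closed loop has a unique maximal Carath\'eodory solution in $\Omega$, defined on $[0,t_*)$ with $t_*\le T$. We write $R(t)$ and $d_i(t)$ for the values along it.

\begin{lemma}\label{lem:inv}
Let $t_a\in[0,t_*)$, $r\ge\max\{U+\delta,R(t_a)\}$ and $C\ge0$. Suppose that, for almost every $t\in[t_a,t_*)$, we have $b(t)\ge\beta(r)$ and
\begin{multline}\label{crit}
\sum_{i=1}^n\big(d_i(t)-\gamma_i(r)\big)k_i(\tau)\\
\le-C\big[p(x(t),\tau)+G(r,\tau)+\eta(r)\nu^n(t)\big]
\end{multline}
for all $\tau\in[0,T-t]$. Then $R(t)\le r$ on $[t_a,t_*)$.
\end{lemma}

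\begin{proof}
Suppose that $R(t_2)>r$ for some $t_2\in(t_a,t_*)$. Let $t_1$ be the last time in $[t_a,t_2]$ with $R(t_1)\le r$. On $(t_1,t_2]$ we have $R>U+\delta$, so $u\le\alpha=-R<-r$, and hence $bu\le-\beta(r)r$ a.e. Fix $\sigma\in[t_2,T]$ and set
\[
F(t)=p(x(t),\sigma-t)+G(r,\sigma-t)+\eta(r)\nu^n(t).
\]
This function is absolutely continuous on $[t_1,t_2]$, and $F(t_1)\le0$ because $R(t_1)\le r$. Write $\tau=\sigma-t$. By~\eqref{pdot}, $\dot\nu<0$, $H\ge g$ and~\eqref{crit}, almost everywhere
\begin{align*}
\dot F&\le\sum_i d_ik_i(\tau)-\beta(r)rk_n(\tau)-H(r,\tau)\\
&\le\sum_i\big(d_i-\gamma_i(r)\big)k_i(\tau)\le-CF .
\end{align*}
Hence $F(t_2)\le0$. Since $\sigma$ was arbitrary, $h(x(t_2),t_2,r)\ge\eta(r)\nu^n(t_2)$. This means $R(t_2)\le r$, a contradiction.
\end{proof}

The argument places no restriction on the number of switches between $\un$ and $\alpha$.

\begin{lemma}\label{lem:pos}
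Let $A(t)$ be a measurable $n\times n$ matrix with $A_{i,i+1}=1$, $A_{ij}=0$ for $j>i+1$, and $|A_{ij}|\le L'$ for $j\le i$. Let $\Psi$ be its transition matrix. There is $\theta_0=\theta_0(n,L')>0$ such that $\Psi(t,s)e_n$ has nonnegative entries whenever $0\le t-s\le\theta_0$.
\end{lemma}

\begin{proof}
The case $t=s$ is clear. Let $\theta=t-s\in(0,1]$ and $z_i(v)=\theta^{i-n}[\Psi(s+v\theta,s)e_n]_i$ for $v\in[0,1]$. With $z_{n+1}=0$,
\[
\frac{dz_i}{dv}=z_{i+1}+\sum_{j\le i}\theta^{1+i-j}A_{ij}z_j,\qquad z(0)=e_n .
\]
The coefficients in the sum are at most $L'\theta$ in absolute value. Without the sum, the solution at $v=1$ has entries $1/(n-i)!$. Gr\"onwall's inequality gives $|z_i(1)-1/(n-i)!|\le C(n,L')\theta$, so $z_i(1)>0$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: $R$ is bounded on $[0,t_*)$.} If $d_i\le\gamma_i(r_1)$ for all $i$, apply Lemma~\ref{lem:inv} with $t_a=0$, $C=0$ and $r=\max\{U+\delta,R(0),r_1\}$.

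Otherwise $\gamma_1$ is unbounded. We first bound the states from above. Along the solution, let $f_i=d_i$ for $i<n$ and $f_n=d_n+b\un$, and define
\[
a_i=\frac{f_i}{1+\sum_{j\le i}|x_j|},\qquad A_{ij}=a_i\operatorname{sgn}x_j\quad(j\le i).
\]
These measurable functions are bounded by $L'=L+L^2$. Completing $A$ as in Lemma~\ref{lem:pos}, we have
\[
\dot x=A(t)x+a(t)-e_n\,b\,(\un-u),
\]
where $b(\un-u)\ge0$. Choose $t_a\in[0,t_*)$ with $t_*-t_a\le\theta_0$. Variation of constants and Lemma~\ref{lem:pos} give, entrywise on $[t_a,t_*)$,
\[
x(t)\le\Psi(t,t_a)x(t_a)+\int_{t_a}^t\Psi(t,s)a(s)\,ds .
\]
The right side is bounded. Hence, for some $C_1\ge0$ and all $j$, we have $x_j\le C_1$, and so $|x_j|\le2C_1-x_j$.

For $j\le i$ and $\tau\in[0,T]$, we have $k_i(\tau)\le T^{i-j}k_j(\tau)$. Assumption~\ref{as} therefore gives constants $C_2,C_3>0$ such that, on $[t_a,t_*)$,
\begin{align*}
\sum_i d_ik_i(\tau)&\le C_2\Big(1+\sum_j|x_j|k_j(\tau)\Big)\\
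&\le C_3-C_2\,p(x,\tau).
\end{align*}
For every $r$, we also have $G(r,\tau)+\eta(r)\nu^n\le C_4:=G(0,T)+\varepsilon$. Choose $r\ge\max\{U+\delta,R(t_a),r_1\}$ with $\gamma_1(r)\ge C_3+C_2C_4$. Since $k_1=1$ and all $\gamma_i\ge0$,
\[
\sum_i\big(d_i-\gamma_i(r)\big)k_i(\tau)\le-C_2\big[p(x,\tau)+C_4\big].
\]
This implies~\eqref{crit} with $C=C_2$. By Lemma~\ref{lem:inv}, $R\le r$ on $[t_a,t_*)$. On $[0,t_a]$, $R$ is bounded by continuity.

\emph{Step 2: safety and boundedness.} Let $r$ be any upper bound of $R$ on $[0,t_*)$. From $\alpha\ge-R$, \eqref{shift} and~\eqref{R},
\begin{equation}\label{conseq}
\min\{\un,-r\}\le u\le\un,\qquad y(t)\le-\eta(r)\nu^n(t).
\end{equation}
Thus $|u|\le\max\{|\un|,r\}$. By Assumption~\ref{as} and Gr\"onwall's inequality, $x$, $u$ and $\dot x$ are bounded, so $x$ has a limit at $t_*$. If $t_*<T$, this limit lies in $\Omega$ by~\eqref{conseq}, which contradicts maximality. Hence $t_*=T$, and the solution extends to $[0,T]$.

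\emph{Step 3: claims (i) and (ii).} By the definition of $\ell$, Lemma~\ref{lem:inv} applies with $t_a=0$, $C=0$ and $r=\bar r$. Then~\eqref{conseq} is~\eqref{bound}. If $r=\max\{U,R_*(x_0+\varepsilon e_1)\}$ is finite, \eqref{shift} gives $h(x_0,0,r)\ge\varepsilon\ge\eta(r)$, which proves~\eqref{near}. If $h(x,t,U)\ge\varepsilon$, then $R=U$ and $\alpha=+\infty$, which proves (ii).

\emph{Step 4: claim (iii).} Suppose $y(T)<0$. As $t\to T$, we have $h(x(t),t,U)\to-y(T)>0$ and $\nu(t)\to0$. Hence $R(t)=U$ and $u=\un$ for all $t$ close to $T$.

Now let $n\ge2$ and let $\gamma_1$ be unbounded. Since $d$ and $bu$ are bounded along the solution, \eqref{pdot} gives a constant $C_5$ with
\[
y(T)\le p(x(T-s),s)+C_5s,\qquad 0<s\le T.
\]
Choose an upper bound $r$ of $R$ with $\gamma_1(r)>C_5$. From $h(x(T-s),T-s,r)\ge0$ and $H(r,\theta)\ge\gamma_1(r)-rk_n(\theta)$, we obtain
\[
y(T)\le C_5s-G(r,s)\le\big(C_5-\gamma_1(r)\big)s+\frac{rs^n}{n!}.
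\]
The right side is negative for small $s$, so $y(T)<0$. If $\un$ is continuous, then $u$ is continuous on $[0,T)$ because $R$ is, and $u=\un$ near $T$ and afterwards.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems~\ref{thm:converse} and~\ref{thm:test}}

In~\eqref{G}, the worst level is chosen separately at each instant. An adversary is more restricted, since a controller that has once seen a high level may keep braking at that level. The next lemma shows that the restriction costs the adversary nothing: the worst level rises as the remaining time shrinks.

\begin{lemma}\label{lem:mono}
For any profile, $r\ge0$ and $\tau\in(0,T]$,
\[
G(r,\tau)=\sup_\rho\int_0^\tau g(\rho(\theta),\theta)\,d\theta ,
\]
where $\rho$ ranges over nonincreasing step functions $(0,\tau]\to[r,\infty)$ with finitely many steps.
\end{lemma}

\begin{proof}
The supremum is at most $G(r,\tau)$ by definition. For the reverse inequality, fix $Q>r$. Let $H_Q(\theta)=\max_{q\in[r,Q]}g(q,\theta)$, and let $\rho_Q(\theta)$ be the largest maximizer. For $q<q'$ and $\theta>0$,
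\begin{multline*}
\frac{g(q',\theta)-g(q,\theta)}{k_n(\theta)}\\
=\sum_{i<n}\big(\gamma_i(q')-\gamma_i(q)\big)\frac{k_i(\theta)}{k_n(\theta)}-m(q')+m(q),
\end{multline*}
which is nonincreasing in $\theta$. Let $0<\theta'<\theta$ and $q'=\rho_Q(\theta)$. For every $q\in[r,q')$, the quotient is nonnegative at $\theta$, and hence at $\theta'$. So if such a $q$ is a maximizer at $\theta'$, then $q'$ is one too. Therefore $\rho_Q(\theta')\ge\rho_Q(\theta)$.

Let $\theta_j=j\tau/N$ and put $\rho=\rho_Q(\theta_j)$ on $(\theta_{j-1},\theta_j]$. This step function is nonincreasing. By uniform continuity of $g$ on $[r,Q]\times[0,\tau]$, we have $g(\rho(\theta),\theta)\to H_Q(\theta)$ uniformly as $N\to\infty$. Finally, $\int_0^\tau H_Q\to G(r,\tau)$ as $Q\to\infty$ by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{Necessity.} Let a causal controller meet the budget $r$, and let $x$ be its trajectory under a signal $w$ with $\ell(w)\le r$. Fix $t_1\in[0,T)$ and $\tau\in(0,T-t_1)$, and put $\sigma=t_1+\tau$. Take $\rho$ as in Lemma~\ref{lem:mono} and let $q(t)=\rho(\sigma-t)$. Up to finitely many points, $q$ takes values $r\le q_1\le\dots\le q_N$ on intervals $[s_{j-1},s_j)$, where $s_0=t_1$ and $s_N=\sigma$. For $j=1,\dots,N$, define
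\[
w^j(t)=\begin{cases}
w(t),&0\le t<t_1,\\
\big(\gamma(q(t)),\beta(q(t))\big),&t_1\le t<s_j,\\
(0,1),&s_j\le t\le T.
\end{cases}
\]
Then $\ell(w^j)\le q_j$, so by~\eqref{budget} the input assigned to $w^j$ is at least $-q_j$ a.e. By causality, the input $\tilde u$ assigned to $w^N$ agrees with it on $[0,s_j]$. Hence $\tilde u(t)\ge-q(t)$ a.e.\ on $[t_1,\sigma]$. Also by causality, the state under $w^N$ at time $t_1$ is $x(t_1)$. Integrating~\eqref{pdot}, the output $\tilde y$ under $w^N$ satisfies
\[
0\ge\tilde y(\sigma)\ge p(x(t_1),\tau)+\int_0^\tau g(\rho(\theta),\theta)\,d\theta .
\]
By Lemma~\ref{lem:mono}, $p(x(t_1),\tau)+G(r,\tau)\le0$. This also holds at $\tau=0$, where it reads $y(t_1)\le0$. It extends to $\tau=T-t_1$ by monotone convergence, since $H(r,\cdot)$ is bounded below. Thus $h(x(t_1),t_1,r)\ge0$. Taking $t_1=0$ and $w=(0,1)$ gives $r\ge R_*(x_0)$.

\emph{Sufficiency.} Let $r\ge R_*(x_0)$. Given $w$ of finite level, let $q(t)$ be the least number in $[r,\infty)$ for which the inequalities~\eqref{level} hold at time $t$. This function is defined a.e., is measurable, and is at most $\max\{r,\ell(w)\}$. The controller $u(t)=-q(t)$ is causal. For $\sigma\le T$, \eqref{pdot} gives
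\begin{align*}
y(\sigma)&\le p(x_0,\sigma)+\int_0^\sigma g(q(t),\sigma-t)\,dt\\
&\le p(x_0,\sigma)+G(r,\sigma)\le0 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
\emph{(b)$\Rightarrow$(a).} By Lemma~\ref{lem:reg}, $R_*(x_0)\le R(x_0,0)<\infty$, so Theorem~\ref{thm:converse} applies.

\emph{(a)$\Rightarrow$(b).} Apply Theorem~\ref{thm:converse} to $x_0=-e_1+Ne_2$. For every $N$, there is $r$ with $G(r,\tau)\le1-N\tau$ on $[0,T]$. Together with~\eqref{Glip}, this gives~\eqref{adm}.

For the other two implications, note that $\Gamma_i$ is nondecreasing. Hence~\eqref{test} is equivalent to
\begin{equation}\label{dyadic}
\sum_{j\ge0}S_{ij}<\infty,\qquad S_{ij}=\big(\Gamma_i(2^j)^n\,2^{-ij}\big)^{\frac1{n-i}} .
\end{equation}

\emph{(b)$\Rightarrow$(c).} Since $g(r,\theta)\ge-m(r)k_n(\theta)$, we have $G(r,T)\ge-m(r)T^n/n!$. So~\eqref{adm} forces $m(r)\to\infty$. Fix $i<n$ and define $\tau_j\ge0$ by
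\[
\tau_j^{\,n-i}=\frac{(n-1)!\;\Gamma_i(2^j)}{(i-1)!\;2^{j+1}} .
\]
For $0<\tau\le\tau_j$, we have $\Gamma_i(2^j)k_i(\tau)\ge2^{j+1}k_n(\tau)$. Evaluating $g$ at a level that attains $\Gamma_i(2^j)$ then gives $H(0,\tau)\ge2^jk_n(\tau)$. A sum of distinct powers of two is at most twice their supremum, and $H(0,\cdot)\ge0$. Hence
\[
k_n(\tau)\sum_{j\ge0:\ \tau_j\ge\tau}2^j\le2H(0,\tau),\qquad0<\tau\le T.
\]
Integration yields
\[
\sum_{j\ge0}2^j\min\{\tau_j,T\}^n\le2\,n!\,G(0,T)<\infty .
\]
Thus $\tau_j<T$ for large $j$, and $\sum_j2^j\tau_j^n<\infty$. As $2^j\tau_j^n$ is a constant multiple of $S_{ij}$, this is~\eqref{dyadic}.

The derivation of~\eqref{dyadic} used only $m(r)\to\infty$ and $G(0,T)<\infty$. So if $m(r)\to\infty$ and~\eqref{test} fails, then $G(r,T)=\infty$ for every $r$ by~\eqref{Glip}, and $R_*\equiv\infty$. This proves the last sentence of the theorem.

\emph{(c)$\Rightarrow$(b).} For $i<n$, let
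\[
P_i(\tau)=\sum_{j\ge0}\Big(\Gamma_i(2^{j+1})k_i(\tau)-\frac{2^j}{n}k_n(\tau)\Big)^+ .
\]
For $a\ge0$ and $c>0$,
\[
\int_0^\infty(a\tau^{i-1}-c\tau^{n-1})^+d\tau=\Big(\frac1i-\frac1n\Big)\Big(\frac{a^n}{c^i}\Big)^{\frac1{n-i}} .
\]
So the $j$th term of $P_i$ integrates to a constant multiple of $S_{i,j+1}$, and $P_i$ is integrable. Take $r$ so large that $m>1$ on $[r,\infty)$. For $q\ge r$, choose $j$ with $2^j<m(q)\le2^{j+1}$. Then $\gamma_i(q)k_i-m(q)k_n/n\le P_i$. Summing over $i<n$ gives $g(q,\cdot)\le\sum_{i<n}P_i-m(q)k_n/n$. Therefore
\[
G(r,\tau)\le\sum_{i<n}\int_0^TP_i(\theta)\,d\theta-\frac{\tau^n}{n\cdot n!}\,\inf_{q\ge r}m(q).
\]
With $m(q)\to\infty$ and~\eqref{Glip}, this proves~\eqref{adm}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Interpretation for the Double Integrator}

Consider $\dot x_1=x_2+d_1(t)$, $\dot x_2=u$. Here $-x_1$ is the gap between a vehicle and an obstacle that approaches at an unknown speed $d_1$. Let $D=\operatorname{ess\,sup}d_1^+$. By Theorem~\ref{thm:test}, no causal controller can keep the gap nonnegative for all $D$ with braking $O(1+D^2)$, although this suffices when $D$ is known. We allow cubic growth by choosing $\gamma_1(r)=3r^{1/3}$, $\gamma_2\equiv0$ and $\beta\equiv1$, so that $\ell=(D/3)^3$.

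The function $g(q,\tau)=3q^{1/3}-q\tau$ is concave in $q$. Its maximum, $2\tau^{-1/2}$, is attained at $q=\tau^{-3/2}$. Hence, for $r>0$,
\[
G(r,\tau)=\begin{cases}
4\sqrt\tau,&\tau\le r^{-2/3},\\[2pt]
\dfrac{3}{2r^{1/3}}+3r^{1/3}\tau-\dfrac{r\tau^2}{2},&\tau\ge r^{-2/3}.
\end{cases}
\]
If $x_2\ge0$ and $\tau_*=(x_2+3r^{1/3})/r\le T-t$, the supremum in~\eqref{h} is attained at $\tau_*$, and
\begin{equation}\label{h2}
h(x,t,r)=-x_1-\frac{(x_2+3r^{1/3})^2}{2r}-\frac{3}{2r^{1/3}} .
\end{equation}
The first term is the gap. The second is the usual stopping distance at deceleration $r$ against an obstacle of speed $\gamma_1(r)$. The third is the reserve that must be kept in case the obstacle turns out to be faster. By Theorem~\ref{thm:converse}, no controller with this profile and budget can keep a smaller one.

Take the data of the example in~\cite{abel}, namely $T=4$ and $x_0=(-4,2)$. With $z=r^{1/3}$, setting~\eqref{h2} to zero gives $3z^3=(z+1)^3$. At the root, $\tau_*\approx0.76<T$, and~\eqref{h2} is strictly increasing in $r$. Thus
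\[
R_*(x_0)=(3^{1/3}-1)^{-3}\approx11.56 .
\]
With $U=0$, the braking bound $\bar r$ of filter~\eqref{filter} tends to $\max\{R_*(x_0),(D/3)^3\}$ as $\varepsilon,\delta\to0$. The first entry governs up to $D\approx6.78$. A controller that knew this speed bound in advance would need $(2+D)^2/8\approx9.64$. At that speed, about $20\%$ more effort is therefore the exact price of remaining safe, within the cubic specification, against every faster obstacle.

\end{document}
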